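# Fresh Content Provision over a Vehicular Broadcast Link: The Exact Update Cost and the Order of the Delivery Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bandwidth that a roadside unit (RSU) needs to update and deliver dynamic content. Requests are Poisson, successive versions of an item are independent and finely divisible, and the downlink is an error-free broadcast to a large population of vehicles with finite caches. Every request for item $s$ must be answered within time $D$ by a version that is at most $A_s\ge D$ old when the request is raised. For arbitrary popularities, sizes and age limits, the minimal average uplink load is an explicit quantity $U$. The minimal downlink load over all coding schemes is $U$ plus an overhead. We determine this overhead up to a universal factor and an additive term of a constant number of items per time $D$. Up to that term, a cache of $O(\max_s A_s/(\epsilon D))$ largest items reduces the downlink load to $(1+\epsilon)U$, however large the library is. In an asymptotic regime with many popular items of equal size and age limit, the overhead is determined within a factor of two, and exactly if the caches store uncoded bits. In that regime the above memory is also necessary in order, whereas a scheme without coding must store almost the whole library.

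## 1 Introduction

Vehicles depend on context information that changes with time, such as parking occupancy and road congestion. An RSU can cache this information, but it has to fetch new versions over the same spectrum that it uses to answer requests. Zhang *et al.* [1] formulated the resulting conflict between the age of information (AoI) of the received content and the service latency. They analyzed two unicast schemes, and left unequal content sizes and differentiated content types for future study.

The question behind their work is how much bandwidth a given freshness and latency really require. One part of the cost is unavoidable, since every version that is used must cross the uplink and the downlink once. The other part is spent on sending the same version again to later vehicles. This second part dominates when the content is popular and the latency target is much shorter than the age limit.

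In this work, we determine how much of the second part is necessary. The RSU broadcasts, vehicles keep a limited amount of what they overhear, and arbitrary coding is allowed across items, versions and time. There is no free placement phase, because stored content expires and has to be replaced over the same link.

Let item $s$ have Poisson request rate $\lambda_s$, integer size $L_s\le L$ and age limit $A_s\ge D$. Let each vehicle have memory $M$. Define

$$T_s=A_s+D,\qquad u_s=\frac{\lambda_s}{1+\lambda_sT_s},\qquad n_s=u_sT_s,\qquad p_s=\min\{1,\lambda_sD\},$$

$$U=\sum_s L_su_s,\qquad \Phi=\frac1D\ \min_{\substack{m_1,\dots,m_L\ge0\\ m_1+\dots+m_L\le M}}\ \sum_s n_s\sum_{z=1}^{L_s}\min\Big\{p_s,\frac1{m_z}\Big\},\tag{1}$$

with $1/0=\infty$. Our model has independent versions, hard per-request guarantees, an error-free broadcast, a large vehicle population and no limit on how finely items are split. We prove that its minimal average downlink load $r^*$ satisfies

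$$\frac1{7200}\Big(\Phi-\frac{240L}{D}\Big)^+\ \le\ r^*-U\ \le\ 2\Phi+\frac{2L}{D}.\tag{2}$$

The constants multiply only the overhead. This matters because $\Phi$ can be made much smaller than $U$ with a small cache, and a constant-factor estimate of $r^*$ itself would then say nothing about the overhead.

This paper makes three contributions.

- We prove a converse, valid for all codes, in which the cost of new versions and the cost of limited memory add. Together with a matching scheme, it gives (2) for arbitrary popularities, sizes and age limits.
- We show that a memory of order $L\max_sA_s/(\epsilon D)$ gives $r^*\le(1+\epsilon)U+2L/D$. This memory depends neither on the number of items nor on the traffic.
- For $S$ popular unit-size items with a common age limit $A$, in the limit specified in Section 5, we show that $r^*-U$ lies asymptotically between $S/(2MD)$ and $S/(MD)$. The larger value is exact for uncoded storage. This gives an explicit AoI-latency trade-off for a shared channel.

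Section 2 discusses earlier work, and Section 3 gives the model and the scheme. Section 4 proves (2). Section 5 derives the trade-off and treats queueing on a fixed-rate channel. Section 6 gives a numerical example, and Section 7 concludes.

## 2 Literature Review

### 2.1 Age of Information in Edge Caching

AoI measures the time since the generation of a piece of content [2], and Yates *et al.* applied it to cache updating [3]. The joint treatment of AoI and latency in [1] has been complemented by a refreshing-window rule [4] and by Lyapunov scheduling [5]. Hard freshness limits are studied in [6], and requests that may wait for the next fetch are studied in [7]. These works optimize uncoded transmissions, so their bounds do not apply to coded delivery. The expression for $u_s$ is the usual renewal rate of a refreshing window.

### 2.2 Coded Caching

Maddah-Ali and Niesen showed that receiver caches allow one coded transmission to serve different demands [8]. For a static library, the optimal rate is known exactly under uncoded placement [9], [10], and within a factor of about two in general [11]; see also [12]. Nonuniform popularity is treated in [13], [14], unequal sizes in [15], and request deadlines in [16], [17]. In all these works the caches are filled for free and their content never expires.

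We use several tools from this literature. The XOR delivery is that of [8], and the popularity threshold follows [13]. The converse uses the decoding chain of [11, Lemma 2] and a Han-type entropy inequality, as in [12], [14]. The averaging argument for uncoded storage comes from [9], [10].

### 2.3 Coded Caching with Changing Content

Hassanzadeh *et al.* study the delivery of updated files that are correlated with a free placement [18]. Amir *et al.* use delivery messages to update caches as popularity changes [19].

The closest work is the online coded caching of Pedarsani, Maddah-Ali and Niesen [20]. There, a new file is sent uncoded and every user keeps a fraction of it in an over-provisioned list. Our scheme borrows this mechanism. They show that the optimal rate lies between $R/12$ and $2R+6$, where $R$ is the static decentralized rate. In their model, files are replaced exogenously and at most once per slot, so the renewal traffic is absorbed in the additive constant.

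The present problem differs in three ways. The scheme decides when versions are created and which version each request receives. The renewal traffic can be the leading term, and must be found with constant one. Finally, the memory cost must be bounded on top of that traffic, whereas separate cut-set and static bounds give only the maximum of the two.

## 3 Vehicular Broadcast Network

### 3.1 Network Model

There are $S$ items. Item $s$ has $L_sF$ bits, where $L=L_1\ge L_2\ge\dots\ge L_S\ge 1$ are integers. Its publisher can generate a version at any time. Distinct versions are independent and uniformly distributed. Only the lower bounds use this assumption.

Requests for the items form independent Poisson processes of rates $\lambda_s>0$, and $\Lambda=\sum_s\lambda_s$. Each request comes from a vehicle drawn independently and uniformly from $J$ vehicles. The *history* consists of the times, items and vehicles of the requests, together with any common randomness. It is independent of the contents and is known causally to all nodes. Control traffic is not counted.

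A *scheme* operates under the following rules.

1. Generation times, message times, message lengths and encoding maps are causal functions of the history. There are finitely many versions and messages in any bounded interval.
2. An uplink message is any function of the versions that its publisher has generated. A downlink message is any function of the uplink messages received so far. All vehicles hear the downlink without error, and they do not hear the uplink.
3. Vehicle $j$ has a cache $Z_j(t)$ of at most $MF$ bits, which is empty at time 0. For $t<t'$, $Z_j(t')$ is a function of $Z_j(t)$, the downlink messages in $[t,t')$ and the history before $t'$.
4. If vehicle $j$ requests item $s$ at time $t$, it decodes a version generated at some time $g\ge t-A_s$. It does so without error, from $Z_j(t)$ and the downlink messages in $[t,t+D]$. The history determines which version this is. Working memory for decoding is not counted.

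We assume $A_s\ge D>0$ throughout. Rule 4 limits the age at the time of the request, so the age at reception is at most $A_s+D$. These are guarantees for every request, unlike the average metrics of [1].

The loads $r_{\rm UL}$ and $r_{\rm DL}$ are the upper limits, as $t\to\infty$, of the expected number of bits sent on each link in $[0,t]$, divided by $Ft$. Let $r^*$ be the infimum of $r_{\rm DL}$ over all schemes, $J$ and $F$. Our lower bounds hold for every $J$ and $F$, and our upper bounds are approached for all large $J$ with suitable $F$. Messages are treated as instantaneous until Section 5.2.

### 3.2 Coded Refresh Scheme

For $x>0$, the *$x$-chain* of item $s$ starts with the first request for $s$. Each later member is the first request that arrives more than $x$ after the preceding member. The chain is a renewal process with rate $\lambda_s/(1+\lambda_sx)$. In particular, the $T_s$-chain has rate $u_s$.

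The coded refresh (CoRe) scheme uses a parameter $\epsilon>0$ and a minimizer $(m_z)$ of (1). The $z$th block of $F$ bits of a version is called its *layer* $z$. Let

$$\mathcal H_z=\{s: L_s\ge z,\ p_sm_z>1\},\qquad \nu_z=\sum_{s\in\mathcal H_z}n_s.$$

When $\mathcal H_z$ is nonempty, also let

$$C_z=\lceil(1+\epsilon)\nu_z\rceil,\qquad d_z=\min\{J,\lfloor Jm_z/C_z\rfloor\}.$$

**Update.** When a member of the $T_s$-chain arrives at time $t$, the RSU fetches a new version at time $g=t+D$ and broadcasts it uncoded. This serves the requests for $s$ in $[t,g]$. The requests in $(g,g+A_s]$ will receive the same version, and are called *deferred*. The version is *active* during $[g,g+T_s]$. An item has at most one active version at a time.

**Storage.** Layer $z$ has $C_z$ slots, common to all vehicles. When a version of $s\in\mathcal H_z$ is broadcast, its layer $z$ takes a free slot and keeps it while the version is active. If no slot is free, the layer is *blocked* and is not stored.

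A layer in a slot is cut into equal pieces indexed by the $d_z$-subsets of the vehicles. Each vehicle keeps the pieces whose index contains it. Layer $z$ therefore uses at most $C_zd_zF/J\le m_zF$ bits of each cache. We take $F$ divisible by every $\binom J{d_z}$.

**Delivery.** Time is divided into frames $((k-1)D,kD]$. The deferred requests of a frame are served at its end, when their versions are still active. Each requested layer that is not in a slot is sent once, uncoded.

For the slots of layer $z$, consider the first deferred request of each vehicle in the frame. For every set $\mathcal U$ of $d_z+1$ vehicles, the RSU sends the XOR, over $j\in\mathcal U$, of piece $\mathcal U\setminus\{j\}$ of the stored layer that $j$ wants. Vehicles that want no such layer contribute zero. Each $j\in\mathcal U$ holds all the other terms, so it recovers its missing pieces. These XORs have total size at most

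$$\binom J{d_z+1}\Big/\binom J{d_z}=\frac{J-d_z}{d_z+1}\le\frac{C_z}{m_z}.\tag{3}$$

Any further deferred requests of the same vehicle in the frame are served uncoded.

CoRe obeys rules 1–4. A vehicle can take part once it has listened for time $\max_sT_s$.

## 4 Update and Delivery Load Analysis

### 4.1 Update Cost

**Theorem 1.** Every scheme has $r_{\rm UL}\ge U$ and $r_{\rm DL}\ge U$. CoRe has $r_{\rm UL}=U$.

*Proof.* A request at time $t$ receives a version generated in $[t-A_s,t+D]$. Hence two requests more than $T_s$ apart cannot share a version, and the members of the $T_s$-chain receive distinct versions. These versions are independent. They are functions of the downlink messages sent up to their deadlines, and therefore also of the uplink messages. Each link thus carries at least $L_sF$ bits per chain member, summed over all items. The chain has rate $u_s$, and CoRe fetches exactly one version per member. ∎

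### 4.2 Coded Refresh Scheme Analysis

**Theorem 2.** Under CoRe,

$$r_{\rm DL}\le U+(1+\epsilon)\Phi+\frac{(1+\epsilon^{-2})L}{D}+\frac{L\Lambda^2D}{2J}.\tag{4}$$

*Proof.* The broadcasts of new versions contribute $U$. We bound the remaining expected load of frame $k$ as $k\to\infty$. Different items are active independently. By the key renewal theorem, the probability that item $s$ is active tends to $u_sT_s=n_s$. Fix a layer $z$.

First let $L_s\ge z$ and $s\notin\mathcal H_z$. This layer is sent only if the frame contains a deferred request for $s$, which requires $s$ to be active at the end of the frame. The expected number of such requests tends to $\lambda_sDu_sA_s\le\lambda_sDn_s$. The limiting cost is therefore at most $n_sp_s=n_s\min\{p_s,1/m_z\}$.

Next suppose that $\mathcal H_z$ is nonempty, so that $m_z>1$. By (3), the XORs cost at most

$$\frac{(1+\epsilon)\nu_z+1}{m_z}\le 1+(1+\epsilon)\sum_{s\in\mathcal H_z}n_s\min\Big\{p_s,\frac1{m_z}\Big\}.$$

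A version of $s\in\mathcal H_z$ is blocked only if at least $(1+\epsilon)\nu_z$ other items of $\mathcal H_z$ are active when it is broadcast. The activity of the other items is independent of the requests for $s$. Their active number has limiting mean and variance at most $\nu_z$. By Chebyshev's inequality, the limiting probability of this event is at most $1/(\epsilon^2\nu_z)$. The expected number of active blocked versions, and hence their cost, is at most $\sum_{s\in\mathcal H_z}n_s/(\epsilon^2\nu_z)=\epsilon^{-2}$ in the limit.

Summing over the layers gives at most $(1+\epsilon)D\Phi+(1+\epsilon^{-2})L$. Finally, a frame contains on average $(\Lambda D)^2/(2J)$ pairs of requests from the same vehicle, and each pair adds at most $L$. Dividing by $D$ gives (4). ∎

### 4.3 Lower Bound for All Schemes

The lower bound splits the downlink into new information and information that repeats the past. New versions account for the first part. A version that some vehicle has already decoded is a function of the past broadcast, so delivering it again is charged to the second part. The two charges can therefore be added.

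We begin with a maximal inequality.

**Lemma 1.** Let $B_1,\dots,B_S$ be independent Bernoulli variables with means at most $\beta_1,\dots,\beta_S$. Put $K_s=1+\sum_{i<s}B_i$ and $\kappa_s=\sum_{i<s}\beta_i$. For $\ell>2$,

$$\mathbb E\max_s\frac{K_s}{\ell+\kappa_s}\le\frac{\ell-1}{\ell-2}.$$

*Proof.* For $x>1$ we have $x-1\le x\ln x$, so $\mathbb E\,x^{B_s}\le e^{\beta_s(x-1)}\le x^{x\beta_s}$. Hence $x^{K_s-1-x\kappa_s}$ is a nonnegative supermartingale starting at 1. The probability that $K_s\ge x(\ell+\kappa_s)$ for some $s$ is then at most $x^{1-x\ell}\le x^{1-\ell}$. Integrating over $x>1$ and adding 1 gives the claim. ∎

Fix $\tau\in(0,D]$ and put $\sigma=D+\tau$. Let $\phi$ be uniform on $[0,\sigma)$, and let $t_k=\phi+k\sigma$ for $k\ge0$. *Window* $k$ is $[t_k,t_{k+1})$, and its *head* is $[t_k,t_k+\tau)$. A request in a head is served within that window. Such a request is *old* if its version is also delivered to a request that arrived before $t_k-D$.

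A *marking rule* marks at most one request for each item in each head. Its choice for item $s$ may depend only on $\phi$, the arrival times of the requests for $s$, and fresh independent coin flips. The offset and the coins belong to the analysis, and the scheme does not see them.

For the first $N$ windows, let $O_s$ be the number of old marked requests for $s$. Let $V_s$ be the number of distinct versions of $s$ delivered to requests that arrive before $t_N-D$. As in Theorem 1,

$$\liminf_{N\to\infty}\mathbb EV_s/N\ge\sigma u_s.\tag{5}$$

**Lemma 2.** Suppose that, for every $k$ and $\phi$, item $s$ is marked in window $k$ with probability at most $\beta_s$, and with probability at most $q_s$ conditionally on the history before $t_k$. Let $\ell>2$, $\kappa_s=\sum_{i<s}\beta_i$ and

$$\Gamma=\frac{\ell-1}{\ell-2}\,\max_s q_s(\ell+\kappa_s).$$

Then every scheme satisfies

$$\sigma r_{\rm DL}\ge\liminf_{N\to\infty}\frac1N\sum_sL_s\,\mathbb E[V_s+O_s]-M\Gamma.\tag{6}$$

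*Proof.* Entropies are taken over the contents, with the history, the offset and the coins fixed. They are measured in units of $F$ bits.

*Step 1: new and repeated information.* Let $X_k$ be the downlink messages in window $k$, and let $Y_k$ be those before $t_k$. The total length of the messages before $t_N$ is at least

$$H(Y_0)+\sum_{k<N}H(X_k)=H(Y_N)+\sum_{k<N}I(X_k;Y_k)\ge\sum_sL_sV_s+\sum_{k<N}I(X_k;Y_k).\tag{7}$$

The inequality holds because $Y_N$ determines all the versions counted by the $V_s$.

*Step 2: one window.* Fix $k$, and let $B_s$ indicate that $s$ is marked in window $k$. Define $K_s$ as in Lemma 1, for $s\le S+1$. Let $\mathbf W_s$ be the collection of all versions of $s$ generated before $t_k$. Let $Z^{(s)}$ list the caches, at time $t_k$, of the vehicles that raised the marked requests for items $1,\dots,s$.

Let $s_1<s_2<\cdots$ be the items whose marked requests are old, and let $W_1,W_2,\dots$ be the versions that these requests receive. Each $Z^{(s)}$ is a function of $Y_k$. So is each $W_i$, because it was decoded before $t_k$. Moreover, $W_i$ is a function of $X_k$ and $Z^{(s_i)}$. The chain rule gives

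$$\begin{aligned}
I(X_k;Y_k)&\ge\sum_i I\big(X_k;W_i\mid Z^{(s_i)},W_1,\dots,W_{i-1}\big)\\
&=\sum_iH\big(W_i\mid Z^{(s_i)},W_1,\dots,W_{i-1}\big)\ \ge\ \sum_iH\big(W_i\mid Z^{(s_i)},\mathbf W_{<s_i}\big).
\end{aligned}\tag{8}$$

The version $W_i$ belongs to $\mathbf W_{s_i}$ and is independent of $\mathbf W_{<s_i}$. Hence

$$I(X_k;Y_k)\ge\sum_iL_{s_i}-\sum_sB_s\,I\big(\mathbf W_s;Z^{(s)}\mid\mathbf W_{<s}\big).\tag{9}$$

The subtracted sum no longer depends on which versions the scheme chooses to deliver.

*Step 3: the memory constraint.* Condition on $\phi$ and on the history before $t_k$. This fixes the maps from the versions to the caches. For $1\le s\le S+1$, let $h_s(i)$ be the average of

$$H\big(Z_{j_1}(t_k),\dots,Z_{j_i}(t_k)\mid\mathbf W_{<s}\big)$$

over independent uniform vehicles $j_1,\dots,j_i$. Conditioning reduces entropy, so the increments of $h_s$ are nonincreasing. Since $h_s(0)=0$, the ratio $h_s(i)/i$ is nonincreasing too. As $K_{s+1}\ge K_s$,

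$$\sum_s\frac{h_s(K_s)-h_{s+1}(K_s)}{K_s}\le\sum_s\Big(\frac{h_s(K_s)}{K_s}-\frac{h_{s+1}(K_{s+1})}{K_{s+1}}\Big)\le h_1(1)\le M.\tag{10}$$

Given also $(B_s)$, the vehicles of the marked requests are independent and uniform. The subtracted sum in (9) therefore has conditional mean $\sum_sB_s[h_s(K_s)-h_{s+1}(K_s)]$, and each bracket is nonnegative.

Given the past, $B_s$ is independent of $K_s$ and has mean at most $q_s$. By (10), the expectation of the subtracted sum is at most

$$\mathbb E\sum_sq_s\big[h_s(K_s)-h_{s+1}(K_s)\big]\le M\,\mathbb E\max_sq_sK_s.$$

Given only $\phi$, the $B_s$ are independent with means at most $\beta_s$. After averaging over the past, Lemma 1 therefore bounds the right side by $M\Gamma$. Substituting (9) into (7), taking expectations and using $t_N\le(N+1)\sigma$ gives (6). ∎

**Theorem 3.** In the model of Section 3.1, the bounds (2) hold for all rates $\lambda_s$, sizes $L_s$, age limits $A_s\ge D$ and memories $M\ge0$.

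*Proof.* The upper bound is Theorem 2 with $\epsilon=1$ and $J\to\infty$. Theorem 1 gives $r^*\ge U$. For the remaining bound, take $\tau=D/2$ and $\sigma=3D/2$. Numbers $q_s\le p_s$ will be chosen below, and we write $\theta_s=q_s/p_s$.

*Step 1: the marking rule.* Call the members of the $\sigma$-chain of item $s$ its *probes*. They have rate $b_s=\lambda_s/(1+\lambda_s\sigma)$, and a head contains at most one. If some request for $s$ arrived in $[t_k-T_s,t_k)$, mark a probe in the head of window $k$ with probability $\theta_s$. Otherwise mark nothing.

Given the past, the marking probability is at most $\theta_sp_s=q_s$. Without this conditioning it is at most $q_s\min\{1,\lambda_sT_s\}\le2q_sn_s$. We may thus take $\beta_s=2q_sn_s$.

*Step 2: counting old requests.* Let $P_s$ be the number of probes in $[0,(N-1)\sigma]$. At least $P_s-V_s$ of them receive the same version as an earlier probe. The set of these repeating probes does not depend on $\phi$. Each arrives after time $\sigma$, and so lies in the head of one of the first $N$ windows with probability $\tau/\sigma=1/3$.

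Suppose that a repeating probe at time $t$ lies in the head of window $k$. The earlier probe with the same version arrived at a time $t'$ with $t-T_s\le t'<t-\sigma$. Hence $t_k-T_s\le t'<t_k-D$. The probe at $t$ is therefore old, and it is marked with probability $\theta_s$. It follows that

$$\mathbb E[V_s+O_s]\ge\Big(1-\frac{\theta_s}3\Big)\mathbb EV_s+\frac{\theta_s}3\,\mathbb EP_s.$$

The coefficient of $\mathbb EV_s$ is positive, so a scheme cannot evade the bound by generating extra versions. By (5) and (6),

$$\sigma(r_{\rm DL}-U)\ge\sum_sL_s\theta_s\tau(b_s-u_s)-M\Gamma.$$

Since $T_s\ge2D$, we have $b_s-u_s=(T_s-\sigma)u_sb_s\ge n_sb_s/4$. Also $\tau b_s=\lambda_sD/(2+3\lambda_sD)\ge p_s/5$. Thus

$$\sigma(r_{\rm DL}-U)\ge\frac1{20}\sum_sL_sn_sq_s-M\Gamma.\tag{11}$$

*Step 3: the choice of $q_s$.* If $M=0$, take $q_s=p_s$. The right side of (11) is then $D\Phi/20$, which suffices. If $M>0$, define recursively, for $\eta\ge0$,

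$$y_s=\min\Big\{p_s,\frac{\eta}{240+k_s}\Big\},\qquad k_s=\sum_{i<s}n_iy_i,\qquad G=\sum_sL_sn_sy_s.$$

The quantity $G$ is continuous and bounded in $\eta$. Hence some $\eta>0$ satisfies $\eta M=240L+G$, and we fix it. The numbers

$$m_z=\frac1\eta\Big(240+\sum_{s:L_s\ge z}n_sy_s\Big),\qquad z=1,\dots,L,$$

sum to $M$. Because the items are ordered by decreasing size, $L_s\ge z$ implies $240+k_s\le\eta m_z$, and so $y_s\ge\min\{p_s,1/m_z\}$. Comparing with (1) gives $G\ge D\Phi$.

Now take $q_s=y_s/120$ and $\ell=4$. Then $\ell+\kappa_s=(240+k_s)/60$, so $\Gamma\le\eta/4800$. Inequality (11) becomes

$$\frac{3D}2\,(r_{\rm DL}-U)\ge\frac G{2400}-\frac{240L+G}{4800}\ge\frac{D\Phi-240L}{4800}.$$

This proves (2). ∎

We have not optimized the constants. For unit sizes, the overhead has the simple form

$$\Phi=\sum_sn_s\min\Big\{\lambda_s,\frac1D,\frac1{MD}\Big\}.$$

Here $n_s$ is the fraction of time for which item $s$ is active. In this expression, a memory of $M\ge1$ items has the same effect as relaxing the latency target from $D$ to $MD$.

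**Corollary 1.** Let $T=\max_sT_s$ and $\epsilon>0$. If $M\ge 2LT/(\epsilon D)$, then

$$U\le r^*\le(1+\epsilon)U+2L/D.$$

*Proof.* Taking $m_z=M/L$ in (1) gives $\Phi\le LTU/(MD)$. Now apply Theorem 3. ∎

With this memory, all deliveries together cost little more than the updates, provided that $UD\gg L$. The leading term $U$ depends on freshness and latency only through the sums $A_s+D$.

## 5 AoI and Latency Trade-off

### 5.1 Sharp Bounds for Popular Content

In this subsection, $L_s=1$ and $A_s=A$ for all items, and $\lambda=\min_s\lambda_s$. The *popular regime* is any sequence of systems in which

$$A/D,\quad M,\quad S/M,\quad \lambda A,\quad \lambda MD\ \longrightarrow\ \infty.\tag{12}$$

In this regime, $U=(1+o(1))S/A$. A scheme has *uncoded storage* if each cache consists of bits of versions, in positions determined by the history. Its messages may still be coded. CoRe is such a scheme.

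**Theorem 4.** In the popular regime,

$$\Big(\frac12-o(1)\Big)\frac S{MD}\le r^*-U\le(1+o(1))\frac S{MD}.\tag{13}$$

Among schemes with uncoded storage, the infimum of $r_{\rm DL}-U$ is $(1+o(1))S/(MD)$.

*Proof.* We have $\Phi\le S/(MD)$. The upper bounds follow from Theorem 2 with $\epsilon=(M/S)^{1/3}$ and $J\to\infty$.

For the lower bounds, fix $\delta\in(0,1)$ and put $\tau=\delta D$. A head contains a request for $s$ with probability $\pi_s=1-e^{-\lambda_s\tau}$. Since $1/\pi_s\le1+1/(\lambda\tau)$ and $u_s\le1/A$, condition (12) gives $M\pi_s\to\infty$ and $\sigma u_s/\pi_s\to0$, uniformly in $s$.

We will choose $q_s=O(1/M)$ uniformly, so eventually $q_s\le\pi_s$. Mark the first request for $s$ in each head with probability $q_s/\pi_s$. The mark then has probability $q_s$ independently of the past, and we take $\beta_s=q_s$.

Every head before that of window $k$ ends by time $t_k-D$. Hence all but at most $V_s$ of these first requests are old, and $\mathbb EO_s\ge(q_s/\pi_s)(N\pi_s-\mathbb EV_s)$. By (5) and (6),

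$$\sigma(r_{\rm DL}-U)\ge\sum_sq_s\Big(1-\frac{\sigma u_s}{\pi_s}\Big)-M\Gamma=(1-o(1))\sum_sq_s-M\Gamma.\tag{14}$$

*General schemes.* Take

$$q_s=\frac{\sqrt S}{2M\sqrt{s+\delta S}},\qquad \ell=\frac{S\sqrt\delta}M.$$

Comparison with integrals gives $\ell+\kappa_s\le\sqrt{S(s+\delta S)}/M$ and $\sum_sq_s\ge(1-\sqrt\delta-o(1))S/M$. Since $\ell\to\infty$, we get $M\Gamma\le(1+o(1))S/(2M)$. Therefore

$$(1+\delta)D\,(r_{\rm DL}-U)\ge\Big(\frac12-\sqrt\delta-o(1)\Big)\frac SM.$$

Letting $\delta\to0$ proves (13).

*Uncoded storage.* Fix $\gamma>0$ and take $q_s=q=\gamma/M$. Inequality (8) holds for any order of the items. Apply it with an independent uniformly random order, and define $K_s$ and $Z^{(s)}$ by that order.

Say that a vehicle *holds* a bit position of item $s$ if it stores that position of some version of $s$. Let $x_s$ be the fraction of positions held by none of the vehicles in $Z^{(s)}$. The term of (8) for item $s$ is at least $x_s$, whichever version is delivered. Thus (9) holds with $\sum_sB_s(1-x_s)$ as the subtracted sum.

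Given the past, let $\mu_s$ be the mean fraction of positions of $s$ held by a random vehicle. Then $\sum_s\mu_s\le M$. By Jensen's inequality over positions, a marked item has conditional mean $\mathbb Ex_s\ge(1-\mu_s)^{K_s}$.

The pair $(B_s,K_s)$ is independent of the past and has the same law for every $s$. The function $\mu\mapsto\mathbb E[B_s(1-\mu)^{K_s}]$ is convex and decreasing. A second use of Jensen's inequality, followed by summing a geometric series, gives

$$\mathbb E\sum_sB_sx_s\ge\mathbb E\sum_sB_s\Big(1-\frac MS\Big)^{K_s}=\Big(\frac SM-1\Big)\Big(1-\Big(1-\frac{qM}S\Big)^S\Big)\ge\Big(\frac SM-1\Big)(1-e^{-\gamma}).$$

We may therefore replace $M\Gamma$ in (14) by $Sq-(S/M-1)(1-e^{-\gamma})$. Since $Sq=\gamma S/M$,

$$(1+\delta)D\,(r_{\rm DL}-U)\ge(1-e^{-\gamma}-o(1))\frac SM.$$

Letting $\gamma\to\infty$ and $\delta\to0$ completes the proof. ∎

**Corollary 2.** In the popular regime, for fixed $\epsilon>0$, a load $r_{\rm DL}\le(1+\epsilon)U$ requires $M\ge(\frac12-o(1))A/(\epsilon D)$. Moreover, for unit-size items and any parameters, a scheme whose messages and caches both consist of uncoded bits has

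$$r_{\rm DL}\ge\frac{(1-e^{-\lambda D})(S-M)}{2D}.\tag{15}$$

*Proof.* The first claim follows from (13). For the second, take $\tau=D$. Each item is requested in a head with probability at least $1-e^{-\lambda D}$. At the start of the window, the first vehicle that requests $s$ holds on average at most a fraction $\mu_s$ of the version it will receive. The remaining bits must be sent within the window, and different items need different bits. Now sum over $s$ and use $\sum_s\mu_s\le M$. ∎

If $A/D$ and $\lambda A$ tend to infinity, (15) shows that an uncoded scheme with load $O(U)$ needs $M\ge(1-o(1))S$. Coding replaces the library size by the ratio $A/D$.

### 5.2 Operation on a Shared Channel

As in [1], let the two links share one channel, with rates $R_{\rm UL}$ and $R_{\rm DL}$ when either has the full band. The utilization of a scheme is $r_{\rm UL}/R_{\rm UL}+r_{\rm DL}/R_{\rm DL}$. Put

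$$A_0=S\Big(\frac1{R_{\rm UL}}+\frac1{R_{\rm DL}}\Big),\qquad D_0=\frac S{MR_{\rm DL}}.$$

By Theorems 1, 2 and 4, the minimal utilization in the popular regime is

$$(1+o(1))\Big(\frac{A_0}A+\vartheta\,\frac{D_0}D\Big),\qquad \frac12\le\vartheta\le1,\tag{16}$$

and $\vartheta=1$ under uncoded storage. Setting (16) equal to one gives the AoI-latency trade-off. The age scale $A_0$ is fixed by the channel and the library, while the latency scale $D_0$ is inversely proportional to the vehicle memory.

An average utilization below one does not by itself exclude queueing. We therefore run CoRe on the fixed-rate channel, with general sizes, popularities and age limits. The messages of each frame enter a first-come-first-served queue at the end of that frame, in their original order. Vehicles update their caches as the messages arrive. A frame is *late* if its messages are not finished by the end of the next frame.

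**Theorem 5.** Run CoRe with $\epsilon=1$ and $J\ge(\Lambda D)^2/2$. Suppose that

$$\rho=\frac U{R_{\rm UL}}+\frac{U+2\Phi+L/D}{R_{\rm DL}}<1,$$

and put $\Delta=L(1/R_{\rm UL}+2/R_{\rm DL})$. The long-run expected fraction of late frames is at most

$$\frac{3}{2(1-\rho)}\sqrt{\frac\Delta D}.$$

Every request receives a version that meets its age limit. It is served within $3D$ unless the frame containing its last message is late.

*Proof.* The queue preserves the messages and their order, so decoding and the choice of versions are unchanged. The last message of a request is generated within $D$ of its arrival, in a frame that ends within $2D$ of the arrival. This proves the last two statements.

Let $\xi_k$ be the air time of frame $k$. It has three parts.

- Updates, and layers of items outside the sets $\mathcal H_z$, form a sum over items of independent terms in $[0,\Delta]$.
- The XORs obey the deterministic bound (3).
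- Blocked layers and further requests of the same vehicle have limiting mean air time at most $2L/R_{\rm DL}\le\Delta$.

By the proof of Theorem 2, the limiting mean of the first part plus the bound on the second is at most $\rho D$. The first part thus has limiting variance at most $\Delta D$. Hence

$$\limsup_k\mathbb E(\xi_k-\rho D)^+\le\tfrac12\sqrt{\Delta D}+\Delta.$$

The workload satisfies $Q_k=(Q_{k-1}-D)^++\xi_k$, and frame $k$ is late exactly when $Q_k>D$. The first $i$ frames of any maximal run of late frames therefore have total air time greater than $iD$. It follows that the number of late frames among the first $N$ is at most $\sum_{k\le N}(\xi_k-\rho D)^+/((1-\rho)D)$. This gives the claim when $\Delta\le D$. Otherwise the claimed bound exceeds one. ∎

At a fixed $\rho<1$, late frames thus become rare when the air time of one item is small compared with $D$.

## 6 Numerical Results

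Consider $S=10^4$ unit-size items with $\lambda_s=1$ per second, $D=0.2$ s and $A=19.8$ s. Unicast delivery, as in [1], has a downlink load of $10^4$ items per second. The table evaluates our bounds in items per second, using $\epsilon=1/2$ and $J\to\infty$ in (4). The entries are values of the formulas and do not come from simulation.

| Memory $M$ | Any scheme, Theorem 1 | CoRe, (4) | Any uncoded scheme, (15) |
|---|---|---|---|
| 30 | $\ge476$ | $\le2883$ | $\ge4518$ |
| 100 | $\ge476$ | $\le1216$ | $\ge4486$ |
| 1000 | $\ge476$ | $\le573$ | $\ge4078$ |

With one percent of the library in each cache, CoRe uses less than a third of the load of any uncoded scheme. With ten percent, it is within 21 percent of the bound $U$, which holds even for unlimited memory.

## 7 Conclusions and Future Work

For Poisson requests, independent versions and an error-free broadcast to many vehicles, the downlink load of fresh content provision separates into two terms. The update cost $U$ is known exactly. The delivery overhead is of order $\Phi$, up to an additive term of order $L/D$, for arbitrary popularities, sizes and age limits $A_s\ge D$. The memory that suffices to make $\Phi$ small compared with $U$ is set by the ratio of the age limit to the latency target, and it does not grow with the library.

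Several questions remain open. The factor of two in (13) has the same size as the gap for coded placement in [11], and we do not close it. CoRe splits items into a number of pieces that can be exponential in $J$, so short items need further work. The lower bounds concern per-request guarantees, and do not cover average AoI and latency constraints, correlated versions or direct overhearing of the publishers.
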